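# A PRODUCT-FORMULA PROOF OF LOSSLESSNESS FOR ALLOCATE-THEN-SAMPLE DRAFT TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree speculative decoding is lossless when its output has the same law as direct sampling from the target model. Solvo grows its draft tree adaptively, fixes the slots of each child group before sampling into them, and verifies the result with UniVer's post-order rule. Its losslessness was proved by comparing the verifier's behavior before and after each growth step. We give a simpler proof, which computes the verifier's output law on one fixed tree. The probability of a completed string longer than every node equals its target probability times a product of local ratios. Only nodes with a sampled child can have a ratio other than one, and each such ratio has conditional mean one. For a finite vocabulary and node budget, this yields Solvo's full theorem: the martingale property, exactness at every stopping time, and exactness over repeated cycles. Root expansion, root refill, and greedy decoding need no separate arguments.

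## 1 INTRODUCTION

Speculative decoding lets a small draft model guess several tokens, which the target model checks in one pass (Leviathan et al., 2023; Chen et al., 2023). Its central guarantee is *losslessness*: the guesses affect the speed of generation but not its distribution. The guarantee is harder to establish when the guesses form a tree and the verifier may abandon a whole subtree for a later sibling, as in Traversal Verification and UniVer (Weng et al., 2025; 2026a).

Adaptive trees add a further difficulty. In Solvo (Anonymous, 2026), all branches share one node budget and one stopping test, so a sample in one branch can change the shape of another. UniVer's losslessness theorem assumes a conditional independence between branches that this construction need not satisfy. Solvo's authors therefore follow the verifier through the growth of the tree. They show that expanding a leaf preserves, on average, a local success mass and a local rejection mass. They then insert both into a decomposition of the traversal and treat root refill separately.

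We replace this analysis with a **product formula**. On a fixed tree, a sufficiently long string $y$ can arise from only one verifier output. Its probability is therefore a single product, which telescopes to

$$
M_T(y)=P(y)\prod_{u\in A}\lambda_u(\ell_u).
$$

Here $P$ is the target law, and $A$ is the set of nodes on or to the left of the path of $y$. The ratio $\lambda_u(\ell_u)$ compares the mass that node $u$ assigns to one outcome with the mass it would assign without a sample. Each sample multiplies this product by at most one new factor, of mean one, and the theorem follows.

Our contributions are the following:

- **A closed form for post-order verification.** We compute the completed output law on a fixed finite tree. The computation makes no reference to how the tree was drafted.
- **A simpler proof of Solvo's theorem.** We derive Theorem 4.3 of Anonymous (2026) in full from this formula and single-token speculative sampling. The proof covers every bounded growth rule that fixes a proposal before drawing from it and only appends nodes (Definition 2.1).

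## 2 PRELIMINARIES

### 2.1 ALLOCATE-THEN-SAMPLE TREES

Fix a finite vocabulary $\mathcal V$, an input context, and target next-token distributions $p(\cdot\mid u)$. A node is the token string leading to it, and the root $r$ is the empty string. The children of $u$ form an ordered list $uc_1,\dots,uc_m$ with distinct labels. We write $S_u=\{c_1,\dots,c_m\}$, which is empty at a leaf.

**Definition 2.1** (Allocate-then-sample growth). Start from $T_1=\{r\}$. At stage $k$, a fixed deterministic rule inspects $T_1,\dots,T_k$. It either stops or obtains $T_{k+1}$ by one of two steps.

- *Sampled step.* The rule selects a leaf $u$, a list $H_u$ of distinct tokens, and a distribution $s_u$ on $\mathcal V\setminus H_u$. A fresh token $Z_u\sim s_u$ is then drawn. The children of $u$ are $H_u$ followed by $Z_u$, and $u$ is called *sampled* from then on.
- *Deterministic step.* The rule selects a node and appends leaves with unused labels after its existing children.

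Every step adds a node, and at most $B$ nodes are added in total. The terminal stage is thus some $N\le B+1$, and we set $T_k=T_N$ for $k>N$.

Solvo has this form. Its threshold, budget, and cost test use only the tree built so far, and they determine the next parent and its width $m$. Under stochastic decoding, each non-root group is a sampled step: $H_u$ holds the top $m-1$ draft tokens, and $s_u$ is the draft distribution conditioned to avoid them. The first root group, the final root refill, and all groups under greedy decoding are deterministic steps.

As Solvo's authors observe, $T_k$ determines the earlier trees: one reruns the rule and reads each $Z_u$ from $T_k$. Hence $\sigma(T_k)$ is a filtration, and the rule's next choice is known given $T_k$.

### 2.2 POST-ORDER VERIFICATION

**Allocation.** Let $\bot$ be an extra outcome meaning rejection. Each node has a weight $\eta_u\in[0,1]$, with $\eta_r=1$. The weight defines a distribution on $\mathcal V\cup\{\bot\}$:

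$$
\pi_u(t)=\eta_u\,p(t\mid u),\qquad \pi_u(\bot)=1-\eta_u. \tag{1}
$$

Each node also has an *allocation* $\alpha_u$, a distribution on the same set. If $u$ is not sampled, then $\alpha_u=\pi_u$. If $u$ is sampled, then $\alpha_u=\alpha_u(\cdot\,;Z_u)$, where

$$
\alpha_u(\ell;z)=h_u(z)\,\mathbf 1\{\ell=z\}+\bigl(1-h_u(z)\bigr)\bar R_u(\ell),
\qquad h_u(z)=\min\Bigl\{1,\frac{\pi_u(z)}{s_u(z)}\Bigr\}. \tag{2}
$$

Here $s_u(\bot)=0$, and $\bar R_u$ is $[\pi_u-s_u]_+$ normalized to sum to one. If $\pi_u=s_u$, then $h_u=1$ and $\bar R_u$ may be any distribution. The children receive the weights

$$
\eta_{uc_j}=\frac{\alpha_u(c_j)}{w_{u,j}},\qquad w_{u,j}=1-\sum_{i<j}\alpha_u(c_i), \tag{3}
$$

with $\eta_{uc_j}=0$ when $w_{u,j}=0$.

**Decision.** Each node independently draws $X_u$ from $\alpha_u$ conditioned on lying outside $S_u$. If that event has probability zero, then $X_u=\bot$. The verifier scans the tree in post-order, visiting the child subtrees in order and then their parent. It outputs $uX_u$ for the first node with $X_u\neq\bot$.

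This is the verifier in Appendix B of Anonymous (2026). In that paper's notation, $a_u(t)=\alpha_u(t)$, $d_u=\alpha_u(\bot)$, and $b_u=\Pr(X_u\ne\bot)$, while $\kappa_u$ is the normalizer of $\bar R_u$.

## 3 METHOD

### 3.1 MARKED NODES AND LOCAL RATIOS

Fix a tree $T$ and a string $y$ longer than all its nodes. For each node, define

$$
\ell_u=\begin{cases}\text{the token following }u\text{ in }y,& u\text{ is a prefix of }y,\\ \bot,&\text{otherwise.}\end{cases}
$$

**Marked nodes.** Mark the root. At each marked node $u$, mark its children in order, up to and including the child labeled $\ell_u$. If there is no such child, mark all of them. Let $A$ be the set of marked nodes. It consists of the path of $y$ in $T$ and everything the verifier must reject before leaving the tree along $y$.

**Local ratios.** Put $\lambda_u(\ell)=\alpha_u(\ell)/\pi_u(\ell)$, and put $\lambda_u(\ell)=1$ when $\pi_u(\ell)=0$. At a node that is not sampled, $\lambda_u\equiv1$.

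### 3.2 DISCUSSION

**Why long strings.** A short prefix can be produced at many nodes, so its probability is a sum over the traversal. A long string leaves the tree at exactly one node, so its probability is a product. Short prefixes are recovered by summing at the very end.

**An example.** Let $\mathcal V=\{\mathtt a,\mathtt b\}$. Give the root the single deterministic child $\mathtt a$, with $p(\mathtt a\mid r)=1/2$. Expand that child with one uniform sample, and let $p(\cdot\mid\mathtt a)=(0.8,0.2)$. In the order $(\mathtt a,\mathtt b,\bot)$ we have $\pi_{\mathtt a}=(0.4,0.1,0.5)$. Depending on the sample, $\alpha_{\mathtt a}$ is $(0.8,0,0.2)$ or $(0,0.2,0.8)$.

A string starting with $\mathtt b$ marks the node $\mathtt a$ with $\ell_{\mathtt a}=\bot$. The formula multiplies the target probability of that string by $0.2/0.5=0.4$ or by $0.8/0.5=1.6$. The verifier is biased on each tree, but the two factors average to one.

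## 4 THEORETICAL GUARANTEES

### 4.1 NOTATIONS

Let $P_u(x)$ be the probability that continuing the string $u$ with the target model gives a sequence starting with $x$, and write $P=P_r$. Let $M_T(x)$ be the probability that the verifier on a fixed tree $T$ returns an output whose target continuation starts with $x$. For a growth process, write $M_k=M_{T_k}$.

### 4.2 LOSSLESSNESS OF SOLVO

The first lemma is single-token speculative sampling on the alphabet $\mathcal V\cup\{\bot\}$.

**Lemma 4.1** (Unit mean). *If the step from $T_k$ is a sampled step at $u$, then $\alpha_u$ vanishes wherever $\pi_u$ does, and $\mathbb E[\lambda_u(\ell)\mid T_k]=1$ for every outcome $\ell$.*

The second lemma contains all of the reasoning about the traversal.

**Lemma 4.2** (Product formula). *Let $T$ be a finite ordered tree with weights given by (3), and with any allocations such that $\alpha_u$ vanishes wherever $\pi_u$ does. For every string $y$ longer than all nodes of $T$,*

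$$
M_T(y)=P(y)\prod_{u\in A}\lambda_u(\ell_u). \tag{4}
$$

**Theorem 4.3** (Losslessness of Solvo). *Let $(T_k)$ be a growth as in Definition 2.1, verified as in Section 2.2. For every finite string $x$, the sequence $M_k(x)$ is a $[0,1]$-valued martingale with respect to $\sigma(T_k)$. For every stopping time $\tau\le N$,*

$$
\mathbb E[M_\tau(x)]=M_1(x)=P(x).
$$

*Repeated cycles with fresh randomness generate exactly the target distribution. In particular, these conclusions hold for Solvo, including cost-aware stopping and root refill, under both stochastic and greedy decoding.*

The complete proofs are in Appendix A.

### 4.3 CONNECTION TO THE ORIGINAL PROOF

The two proofs share the routine ingredients: the single-token identity, recovery of the history from the tree, bounded optional stopping, and composition of cycles. They differ in the main step. The original proof needs an argument for each way in which growth changes the verifier. We analyze the verifier once, by the induction in Lemma 4.2, and read every change from the result (Table 1).

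Table 1: The cases of the original proof and their counterparts here.

| Case | Anonymous (2026), Appendix B | This proof |
|---|---|---|
| Sampled expansion | Success and rejection masses, inserted into a split of the traversal before, inside, and after the leaf | At most one new factor |
| First root group | Separate case of the local identity | Factor 1 |
| Root refill | Separate mass-transfer calculation | Factor 1 |
| Greedy decoding | Separate allocation and remark | Factor 1 |
| $\eta_u\in\{0,1\}$ or $w_{u,j}=0$ | Reachability arguments | Identity (6) holds as written |

Since the root plays no special role in our argument, Theorem 4.3 also covers a sampled root followed by refill, provided the root keeps the allocation (2). The original theorem assumes a deterministic root.

## 5 RELATED WORK

**Sequence-level verification.** The identity behind Lemma 4.1 is due to Leviathan et al. (2023) and Chen et al. (2023). Block Verification supplies the target-completion viewpoint and the composition of cycles (Sun et al., 2025). Traversal Verification and UniVer extend sequence-level verification to trees, and both already treat rejection as an extra outcome (Weng et al., 2025; 2026a). Their proofs average over the draft inside an induction on the number of descendants or parent nodes.

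**Adaptive trees.** The closest work is Solvo (Anonymous, 2026), to which the theorem and its martingale formulation belong. We know of no other earlier proof of that theorem. RheoSampling analyzes a top-down verifier by induction over equivalence classes of pruned trees (Hu et al., 2026a), and TreeSpark applies recursive rejection in adaptively grown trees (Zhou et al., 2026). Tsubame inherits losslessness from the static case by fixing a topology and redrawing its tokens (Weng et al., 2026b). Zeng & Zanette (2026) obtain pathwise exactness for arbitrary tree policies, using a different verifier based on position-indexed draws.

**Exit laws and tree products.** Hu et al. (2026b) use the unique node at which a target continuation leaves a fixed tree to study verifiers that are exact conditionally on that tree. Their exit law corresponds to (4) with all ratios equal to one. Telescoping over parent–child pairs is a familiar device, used for example in posterior calculations on random trees (Nakahara et al., 2021). Our view of (4) as a likelihood ratio along a distinguished path is inspired by the spine method of Lyons et al. (1995). We have not seen (4) stated for post-order verification.

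## 6 CONCLUSION

On a fixed tree, post-order verification reweights the target law by an explicit product of local ratios. Committing to a proposal before sampling gives each new ratio conditional mean one. Solvo's martingale property follows from these two facts, and its losslessness under adaptive growth and stopping follows with it.

## A PROOFS OF THE THEORETICAL GUARANTEES

### A.1 PROOF OF LEMMA 4.1: UNIT MEAN

*Proof.* Given $T_k$, both $\pi_u$ and $s_u$ are fixed, and $Z_u\sim s_u$. Since both distributions have total mass one,

$$
\mathbb E[1-h_u(Z_u)\mid T_k]=\sum_\ell[s_u(\ell)-\pi_u(\ell)]_+=\sum_\ell[\pi_u(\ell)-s_u(\ell)]_+ .
$$

The last sum is the normalizer of $\bar R_u$, so (2) gives

$$
\mathbb E[\alpha_u(\ell)\mid T_k]=\min\{s_u(\ell),\pi_u(\ell)\}+[\pi_u(\ell)-s_u(\ell)]_+=\pi_u(\ell).
$$

If $\pi_u(\ell)>0$, divide by it. Otherwise the nonnegative variable $\alpha_u(\ell)$ has mean zero and hence vanishes, while $\lambda_u(\ell)=1$ by definition. □

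### A.2 PROOF OF LEMMA 4.2: PRODUCT FORMULA

*Proof.* **One possible output.** Let $v$ be the longest prefix of $y$ in $T$. Every output is a node followed by a token that labels none of its children, and no output is longer than $y$. So the only output that can be completed to $y$ is $o=v\ell_v$.

The verifier returns $o$ exactly when $X_v=\ell_v$ and all nodes before $v$ in post-order draw $\bot$. Those nodes are the proper descendants of $v$, together with the subtrees at earlier siblings of prefixes of $v$. They are precisely the marked nodes that are not prefixes of $y$. By independence,

$$
M_T(y)=P_o(y)\prod_{u\in A}g_u,\qquad
g_u:=\begin{cases}\Pr(X_u=\ell_u),&\ell_u\notin S_u,\\ 1,&\ell_u\in S_u.\end{cases} \tag{5}
$$

**One identity per node.** For a marked node $u$, set

$$
(f_u,p_u):=\begin{cases}\bigl(\eta_u,\ p(\ell_u\mid u)\bigr),&u\text{ is a prefix of }y,\\ (1-\eta_u,\ 1),&\text{otherwise,}\end{cases}
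$$

so that $\pi_u(\ell_u)=f_up_u$. By (3) and the definition of $X_u$,

$$
w_{u,j}\,\eta_{uc_j}=\alpha_u(c_j),\qquad w_{u,m+1}\Pr(X_u=\ell)=\alpha_u(\ell)\quad(\ell\notin S_u).
$$

Both equations remain true when their factor $w$ is zero, since the right side is then zero too. The first gives $w_{u,j+1}=w_{u,j}(1-\eta_{uc_j})$, so $w_{u,j}=\prod_{i<j}(1-\eta_{uc_i})$. Therefore

$$
g_u\prod_{u'\text{ marked child of }u}f_{u'}\;=\;\alpha_u(\ell_u)\;=\;f_u\,p_u\,\lambda_u(\ell_u). \tag{6}
$$

Indeed, the left side is $w_{u,j}\eta_{uc_j}$ if $\ell_u=c_j$, and it is $w_{u,m+1}\Pr(X_u=\ell_u)$ if $\ell_u\notin S_u$. The second equality is $\alpha_u=\pi_u\lambda_u$, which holds because $\alpha_u$ vanishes wherever $\pi_u$ does.

**Telescoping.** For a marked node $u$, let $A_u$ be the set of marked nodes in its subtree. Induction from the leaves gives

$$
\prod_{a\in A_u}g_a=f_u\prod_{a\in A_u}p_a\lambda_a(\ell_a):
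$$

multiply this identity over the marked children of $u$, multiply by $g_u$, and apply (6). At the root, $f_r=1$ and $\prod_{a\in A}p_a=P(o)$. Substituting into (5) and using $P(o)P_o(y)=P(y)$ proves (4). □

### A.3 PROOF OF THEOREM 4.3: LOSSLESSNESS OF SOLVO

*Proof.* **Martingale property.** First fix $y$ with $|y|>B$. By Lemma 4.1, formula (4) applies to every $T_k$. On the root-only tree it gives $M_1(y)=P(y)$.

The weight and mark of a node are determined by its ancestors' allocations and by the labels of earlier siblings along its path. Neither changes once the node exists. New leaves have ratio one. A growth step therefore leaves (4) unchanged, unless it is a sampled step at a marked leaf $u$. In that case

$$
M_{k+1}(y)=M_k(y)\,\lambda_u(\ell_u).
$$

The node $u$, its mark, and $\ell_u$ are known given $T_k$, so Lemma 4.1 yields $\mathbb E[M_{k+1}(y)\mid T_k]=M_k(y)$.

For an arbitrary $x$, sum over its extensions $y$ of length $\max\{|x|,B+1\}$. This shows that $M_k(x)$ is a martingale starting at $P(x)$. It is a probability, so it lies in $[0,1]$.

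**Stopping.** For a stopping time $\tau\le N\le B+1$,

$$
M_\tau(x)-M_1(x)=\sum_{k=1}^{B}\mathbf 1\{\tau>k\}\bigl(M_{k+1}(x)-M_k(x)\bigr).
$$

Each indicator is known given $T_k$, so each term has mean zero. Hence $\mathbb E[M_\tau(x)]=P(x)$. Taking $x$ empty also shows that the verifier returns an output almost surely.

**Repeated cycles.** We show that repeated cycles produce the prefix $x$ with probability $P(x)$, by induction on $|x|$ for all contexts and drafter states at once. The empty string is immediate. Otherwise, condition on the first cycle and its nonempty output $o$. The probability of obtaining the prefix $x$ is then $P_o(x)$. This follows from the induction hypothesis if $o$ is a proper prefix of $x$, and in every other case the event is already decided. Averaging over the first cycle gives $\mathbb E[M_N(x)]=P(x)$. An end-of-sequence token is treated as absorbing. □

## B EXTENSIONS AND LIMITATIONS

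Nothing in this appendix is needed for Theorem 4.3.

**Other proposal rules.** The proof uses (2) only through $\mathbb E[\alpha_u\mid T_k]=\pi_u$. A sampled step may therefore be replaced by any random child list and allocation with this conditional mean, provided the filtration records the whole construction history. This recovers the corresponding remark of Anonymous (2026).

**Drawing the output first.** Draw a string $y$ of length $B+1$ from the target, and then grow the tree by the same rule with one change. At a marked node, sample $z$ with probability $s_u(z)\lambda_u(\ell_u;z)$, where $\lambda_u(\cdot\,;z)$ is the ratio obtained when $Z_u=z$. These probabilities sum to one by Lemma 4.1. By (4), the pair $(y,T)$ has probability

$$
P(y)\Pr(T_N=T)\prod_{u\in A}\lambda_u(\ell_u)=\Pr(T_N=T)\,M_T(y).
$$

This is its probability under Solvo with target completion. The completed verifier thus samples exactly from the posterior of $y$ given the tree.

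**Limitations.** We assume exact arithmetic and a bounded tree from which no node is removed. The theorem does not address expand-then-prune constructions such as RheoSampling, and it makes no claim about acceptance length or speed.
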